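# Discrete-Time Event-Triggered Extremum Seeking Beyond the Unit Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes scalar discrete-time event-triggered extremum seeking when the relative threshold $\rho$ of the trigger exceeds one. The loop has no washout filter and is studied on intervals where the measured output is bounded and bounded away from zero. For $\rho\le1$, the number of updates grows linearly in time. For every $\rho>1$ and almost every dither frequency, it grows at most polylogarithmically. However, for almost every frequency and phase and every nonzero gain, the estimate then leaves every compact interval of this kind. With zero phase there is a dense null set of exceptional frequencies. At these frequencies, for small gains of either sign, the estimate converges practically to the minimizer of a positive quadratic if $1<\rho\ne3$, and locally to a positive quadratic maximum if $\rho=3$, using $o(\ln k)$ updates in $k$ steps. The proofs rest on continued fractions.

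## I. Introduction

This paper asks what the event-triggered extremum seeking (ES) loop of Rodrigues, Oliveira, Krstić and Allgöwer [1] does when its updates are sparse. That loop combines classical ES [2] with a relative trigger [3], [4]: the held gradient estimate is refreshed when its error exceeds $\rho$ times the magnitude of the current estimate. The hypotheses of the stability theorem in [1] force $\rho<1$. The example in [1], which reports 19 updates in 1000 iterations, uses $\rho\approx1.13$. We show that, for outputs bounded away from zero, these two cases lie on opposite sides of a sharp transition.

The scheme of [1] followed the continuous-time design [5] and was extended to several inputs in [6]. These works analyze a trigger driven by averaged signals. The small-gain approach of [7], [8] treats the measured signal, but adds a positive offset to the trigger. The scalar result in [7] is in continuous time and requires a relative threshold below $1/48$. To our knowledge, the purely relative rule with $\rho>1$ has not been analyzed for this loop.

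Our analysis starts from the fact that, for $\rho>1$, only samples that are not too large compared with the held value can cause an event. A good rational approximation of the normalized dither frequency with an *even numerator* then traps the held value permanently at a small scale. This gives a polylogarithmic update count for almost every frequency (Theorem 1) and loss of the optimizer for almost every frequency and phase (Theorem 2). With zero phase and small gain, it also allows the motion of the estimate to be prescribed through the digits of the frequency, which restores convergence on suitable quadratic maps (Theorem 3).

Related ideas appear elsewhere. Circle maps and ergodic theory describe the inter-event times of linear systems in [9], [10]. Continued fractions are the classical tool for sums along irrational rotations [11], and [12] uses exceptionally large partial quotients to produce irregular behavior of such sums. Here the summand has memory and lies inside a feedback loop. The descent in Theorem 3(a), where first-order steps cancel and leave a gradient at second order, is the principle of the algorithms in [13]. What is new is that the trigger generates these steps itself.

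Section V illustrates the mechanism with the frequency and threshold used in [1].

## II. Preliminaries

**Notation.** The distance from $x\in\mathbb R$ to the nearest integer is $\|x\|$, and $|I|$ is the length of an interval $I$. "Almost every" and $\mathbb P$ refer to Lebesgue measure.

Let $\nu=[0;b_1,b_2,\dots]\in(0,1)$ be irrational. Its convergents $p_n/q_n$ are given by $(p_{-1},q_{-1})=(1,0)$, $(p_0,q_0)=(0,1)$ and
$$(p_{n+1},q_{n+1})=b_{n+1}(p_n,q_n)+(p_{n-1},q_{n-1}).$$
Consecutive pairs form a basis of $\mathbb Z^2$, and $q_{n+2}\ge2q_n$. With $\delta_n=|q_n\nu-p_n|$, one has [14]
$$q_n\nu-p_n=(-1)^n\delta_n,\qquad \delta_{n-1}=b_{n+1}\delta_n+\delta_{n+1},\qquad q_{n+1}\delta_n+q_n\delta_{n+1}=1,\tag{1}$$
$$\tfrac12<q_{n+1}\delta_n<1,\qquad q_n\delta_n<1/b_{n+1},\qquad \|k\nu\|\ge\delta_n\ \text{ for }1\le k<q_{n+1}.\tag{2}$$
If $\nu$ is uniformly distributed, then [14]
$$\frac1{3b^2}\le\mathbb P(b_{n+1}=b\mid b_1,\dots,b_n)\le\frac2{b^2}.\tag{3}$$

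For almost every $\nu$, $\ln q_n=\mathcal O(n)$, every positive integer has positive frequency among the $b_n$, and $\inf_{k\ge1}k^2\|k\nu\|>0$; see [14], [15, Ch. 3]. We also use Weyl's theorem: if $(t_i)$ are distinct integers, then $(t_i\varphi)$ is equidistributed modulo one for almost every $\varphi$ [16, Ch. 1, Thm. 4.1].

**Definition 1 (Barrier).** An index $n\ge0$ is a *$\beta$-barrier* if $p_n$ is even and $b_{n+1}\ge\beta$.

**Lemma 1.** *There are numbers $r(D)\ge1$, $D=1,2,\dots$, such that almost every $\nu$ has the following properties.*

*(i) For each $D$, the $D$-barriers form an infinite sequence $n_1<n_2<\cdots$, and $q_{n_{i+1}+1}\le n_i^{r(D)-1}q_{n_i+1}$ for all large $i$.*

*(ii) For all large $i$, the interval $[2^i,2^{i+1})$ contains a $(2^i/i^2)$-barrier.*

*(iii) Every finite word of positive integers begins the sequence $b_{n+1},b_{n+2},\dots$ for some $n$ with $p_n$ even.*

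*Proof.* Given $b_1,\dots,b_n$, some $b_{n+1}\in\{1,2\}$ makes $p_{n+1}$ odd, and then some $b_{n+2}\in\{1,2\}$ makes $p_{n+2}$ even. By (3), these choices have conditional probability at least $1/144$. Any fixed word follows them with conditional probability bounded below, so repeated trials give (iii).

Likewise, $n+2$ is a $\beta$-barrier with conditional probability at least $1/(432\lceil\beta\rceil)$. Hence
$$\mathbb P\big([n,n+3\ell)\text{ contains no }\beta\text{-barrier}\big)\le e^{-\ell/(432\lceil\beta\rceil)}.$$
The Borel–Cantelli lemma gives (ii). With $\ell=\lceil864D\ln n\rceil$, it also shows that $[n,n+3\ell)$ contains a $D$-barrier for all large $n$.

By (3), the conditional expectation of $(1+b_{j+1})^{1/2}$ given the earlier digits is less than $8$. Since $q_{j+1}\le(1+b_{j+1})q_j$, Markov's inequality gives
$$\mathbb P\big(q_{n+3\ell}>n^48^{6\ell}q_n\big)\le n^{-2}.$$
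Thus, almost surely, $q_{n+3\ell}\le n^{\mathcal O(D)}q_n$ for all large $n$. Taking $n=n_i+1$ proves (i). ∎

## III. Problem Formulation

### A. Tuning Law

Let $Q$ be an unknown static map. The main example is
$$Q(\theta)=Q^*+\frac{H^*}2(\theta-\theta^*)^2,\qquad H^*\neq0,\tag{4}$$
for which we write $\tilde\theta=\hat\theta-\theta^*$. Given $a,\omega,\epsilon>0$ and a phase $\varphi$, put
$$\nu=\omega\epsilon/\pi,\qquad x_k=k\nu+\varphi,\qquad s[k]=\sin(\pi x_k).$$
The loop of [1], where $\varphi=0$, is
$$y[k]=Q(\hat\theta[k]+as[k]),\qquad \hat G[k]=as[k]y[k],\qquad \hat\theta[k+1]=\hat\theta[k]-\epsilon K\hat G[k_l]\tag{5}$$
for $k\in[k_l,k_{l+1})$.

### B. Event-Triggering Mechanism

**Definition 2 (Event-Triggering Condition).** Given $\rho>0$, the events are $k_0=1$ and
$$k_{l+1}=\inf\{k>k_l:\ |\hat G[k_l]-\hat G[k]|>\rho|\hat G[k]|\}.\tag{6}$$
The number of events in $[1,k]$ is $N[k]$.

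In the notation of [1], $\rho=\sqrt\sigma/\alpha$. That paper starts at $k_0=0$, where $\hat G[0]=0$. For $\rho\ge1$, rule (6) would then never fire again, so we start one step later.

**Assumption 1.** The number $\nu\in(0,1)$ is irrational, and $x_k\notin\mathbb Z$ for $k\ge1$. The initial estimate $\hat\theta[1]$ lies in a closed interval $I$ such that $0<m\le Q\le M$ on $I+[-a,a]$.

Negative maps are covered by replacing $(Q,K)$ with $(-Q,-K)$. Thus (4) is covered near $\theta^*$ whenever $Q^*\ne0$ and $a$ is small, and on every compact interval if $Q^*H^*>0$. The exit time is
$$\tau=\inf\{k\ge1:\hat\theta[k]\notin I\}.$$
The choice $I=\mathbb R$, for which $\tau=\infty$, is allowed when the bounds hold globally.

### C. Exact Closed-Loop System

Put $w[k]=s[k]y[k]/\pi$, and let $h[k]=w[k_l]$ for $k\in[k_l,k_{l+1})$. Then
$$\hat\theta[k+1]=\hat\theta[k]+c\,h[k],\qquad c=-\pi\epsilon aK.\tag{7}$$
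For $k<\tau$, the sample $w[k]$ has the sign of $s[k]$, and
$$\tfrac m2\|x_k\|\le|w[k]|\le M\|x_k\|,\qquad |h[k]|\le(1+\rho)|w[k]|.\tag{8}$$

For the rest of this section let $\rho>1$, and define
$$A=\frac1{\rho-1},\qquad B=\frac1{\rho+1},\qquad \Lambda=\max\{1,A\},\qquad D=\Big\lceil4\Lambda^3(1+\rho)\frac Mm\Big\rceil .$$
Solving $|1-t|>\rho|t|$ shows that $k\in[2,\tau)$ is an event if and only if
$$-A<w[k]/h[k-1]<B.\tag{9}$$
So an event multiplies $|h|$ by less than $A$, and it can increase $|h|$ only by reversing the sign of $h$. The next lemma limits such reversals.

**Lemma 2.** *Let $p_n$ be even, and set $z(t)=\sin\pi\big(q_n\varphi+(-1)^n\delta_nt\big)$. Let $1\le j\le k<\tau$ and $0<\eta\le1/(Dq_n)$. Suppose that $\|x_j\|\le2\eta$ and that $z$ has at most one zero in the real interval $[j,k]$. Then $|h|\le Dm\eta$ on $[j,k]$, and every event $i\in[j,k]$ satisfies*
$$\|x_i\|<D\eta,\qquad \operatorname{sign}w[i]=\operatorname{sign}z(i).\tag{10}$$

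*Proof.* We first show that the inequality in (10) implies the equality. Write $x_i=u+\zeta$ with $u\in\mathbb Z$ and $0<|\zeta|<1/q_n$. Since $p_n$ is even and $q_n$ is odd, (1) gives
$$z(i)=\sin(\pi q_nx_i)=(-1)^u\sin(\pi q_n\zeta).$$
This has the sign of $(-1)^u\sin(\pi\zeta)=s[i]$.

In particular, (10) holds at $j$. Suppose that it holds at all events in $[j,i)$, where $j<i\le k+1$. On each side of the possible zero of $z$, these events transmit values of one sign, so only the first can increase $|h|$. By (8),
$$|h[i-1]|\le\Lambda^2|h[j]|\le2\Lambda^2(1+\rho)M\eta\le\frac{Dm\eta}{2\Lambda}.$$
If $i\le k$ is an event, then $\frac m2\|x_i\|\le|w[i]|<\Lambda|h[i-1]|$, so $\|x_i\|<D\eta$. Induction completes the proof. ∎

**Lemma 3.** *Let $b_{n+1}\ge D$.*

*(i) If $\varphi=0$ and $q_n<\tau$, then $q_n$ is an event.*

*(ii) If $p_n$ is even and $q_{n+1}\le k<\tau$, then $|h[k]|\le Dm\delta_n$, and $k$ can be an event only if $\|x_k\|<D\delta_n$. For $\varphi=0$, this holds for $q_n\le k<\tau$.*

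*Proof.* (i) The case $q_n=1$ is trivial. Otherwise, (1), (2) and (8) give
$$|h[q_n-1]|\ge\tfrac m2\delta_{n-1}>\tfrac m2D\delta_n>(1+\rho)|w[q_n]|,$$
so (9) holds.

(ii) Modulo one, any $q_{n+1}$ consecutive points $x_j$ differ by less than $\delta_{n+1}$ from the points of a complete grid of spacing $1/q_{n+1}$. Hence some $j\in(k-q_{n+1},k]$ satisfies
$$\|x_j\|\le\frac1{2q_{n+1}}+\delta_{n+1}<2\delta_n.$$
If $\varphi=0$ and $q_n\le k<q_{n+1}$, take $j=q_n$ instead. The zeros of $z$ are $1/\delta_n>q_{n+1}$ apart, and $Dq_n\delta_n<1$ by (2). Lemma 2 therefore applies with $\eta=\delta_n$. ∎

## IV. Stability Analysis

Assumption 1 is in force throughout. For comparison, we first record what happens for $\rho\le1$.

**Proposition 1.** *Let $\rho\le1$. Then $N[k]>\nu(k-1)$ for $k<\tau$.*

*Suppose further that $Q$ is (4), $KH^*>0$, $\nu>1/2$, $I=[\theta^*-d,\theta^*+d]$ and*
$$|\tilde\theta[1]|+E<d,\qquad E:=\frac{2\pi M(1-\nu)^2}{a|H^*|}.$$
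*Then, for sufficiently small $|K|$, one has $\tau=\infty$ and*
$$|\tilde\theta[k]|\le e^{-\mu(k-1)}|\tilde\theta[1]|+E+\mathcal O(|c|^{1/2}),\qquad\mu=\epsilon a^2KH^*/2 .$$

Theorems 1 and 2 show that both conclusions generically fail as soon as $\rho$ exceeds one.

**Theorem 1.** *For almost every $\nu$, the following holds for every $\rho>1$. There are constants $r=r(\rho,M/m)$ and $C=C(\nu,\rho,M/m)$ such that, for every gain and phase,*
$$N[k]\le C(\ln2k)^r,\qquad \sum_{j=1}^k\big|\hat\theta[j+1]-\hat\theta[j]\big|\le Cm|c|(\ln2k)^r\qquad(k<\tau).\tag{11}$$
*If $\varphi=0$, then also $N[k]\ge C^{-1}\ln k$ for $k<\tau$. If $\varphi=0$ and $\rho>2$, then $N[k]\le C\ln2k$ for $k<\tau$.*

**Theorem 2.** *Let $\rho>1$ and $K\ne0$, and let $I$ be compact.*

*(a) For almost every $\nu$ and, given $\nu$, almost every $\varphi$, one has $\tau<\infty$. If $\hat\theta[1]$ is interior to $I$, then, as $K\to0$ with the other data fixed,*
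$$C^{-1}|c|^{-1/r}\le\ln\tau\le|c|^{-1-o(1)}\tag{12}$$
*for some $C>0$, with $r$ as in Theorem 1.*

*(b) Let $\varphi=0$, and let $Q$ be $L$-Lipschitz on $I+[-a,a]$. If $|c|L<1$ or $M<2m$, then $\tau<\infty$ for almost every $\nu$.*

*The exceptional null sets do not depend on $\rho$, $K$, $a$, $Q$, $I$ or $\hat\theta[1]$.*

By (11), the time average of the held gradient estimate over $[1,k]$ is $\mathcal O((\ln 2k)^r/k)$ for $k<\tau$, whatever the slope of $Q$. By Theorem 2(a), if $Q$ is (4) with $Q^*H^*>0$, then every solution is unbounded for almost every frequency and phase.

The words "almost every" cannot be dropped from Theorem 2. Let $\mathcal E$ be the set of numbers
$$\nu=[0;b_1,\dots,b_{n_*},\beta_1,1,1,\beta_2,1,1,\beta_3,\dots],\qquad n_*\ge0,\quad p_{n_*}\text{ even},\quad\beta_i\ge i^3 .\tag{13}$$
This set is dense in $(0,1)$, because any prefix can be extended to one with an even numerator. It is null, because only finitely many digits equal $2$.

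**Theorem 3.** *Let $\varphi=0$ and $\nu\in\mathcal E$. Let $Q$ be (4), with $Q^*>0$, and let $\hat\theta[1]$ be interior to $I=[\theta^*-d,\theta^*+d]$. The following hold for all sufficiently small $K\neq0$, of either sign.*

*(a) If $H^*>0$, $\rho>1$ and $\rho\ne3$, then $\tau=\infty$ and*
$$|\tilde\theta[k]|\le e^{-c^2H^*Q^*N[k]/4}\,|\tilde\theta[1]|+\mathcal O(|c|).\tag{14}$$

*(b) If $H^*<0$ and $\rho=3$, then $\tau=\infty$ and $\limsup_{k\to\infty}|\tilde\theta[k]|=\mathcal O(|c|)$.*

*In both cases $N[k]\to\infty$ and $N[k]=o(\ln k)$.*

The decay in (14) is exponential in the number of updates, and therefore very slow in $k$. The proofs occupy five parts.

### A. Thresholds up to One

*Proof of Proposition 1.* For $\rho\le1$, a sample whose sign is opposite to the held value causes an event. So $h[k]$ has the sign of $s[k]$, and every sign change of $s$ is an event. Hence
$$N[k]\ge1+\lfloor x_k\rfloor-\lfloor x_1\rfloor>\nu(k-1).$$

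If $\nu>1/2$, at most two consecutive samples share a sign. Thus $h[k]\ne w[k]$ is possible only when $s[k-1]s[k]>0$ and $h[k]=w[k-1]$. In that case $\|x_{k-1}\|+\|x_k\|=1-\nu$, so $|h[k]-w[k]|\le M(1-\nu)$. This occurs at most $(1-\nu)T+1$ times in $T$ consecutive steps.

The partial sums of $s$, $s^3$ and $s^2-\frac12$ are bounded, and $\hat\theta$ moves by at most $|c|MT$ in $T$ steps. Expanding (4) therefore gives
$$\sum_{j=k}^{k+T-1}w[j]=\frac{aH^*}{2\pi}T\tilde\theta[k]+\mathcal O(1+|c|T^2).$$
With $T=\lceil|c|^{-1/2}\rceil$, we obtain
$$|\tilde\theta[k+T]|\le(1-\mu T)|\tilde\theta[k]|+\mu TE+\mathcal O(|c|).$$
Iteration gives the stated bound for $k\le\tau$. For small $|K|$ that bound is less than $d$, so $\tau=\infty$. ∎

### B. Number of Updates

*Proof of Theorem 1.* Let $n_i$ be the $D$-barriers, and put $t_i=q_{n_i+1}$. Consider the times $k<\tau$ in $[t_i,t_{i+1})$. By (2), the corresponding points $x_k$ are $\delta_{n_{i+1}}$-separated modulo one. By Lemma 3(ii), those at events lie in an arc of length $2D\delta_{n_i}$. The number of these events is thus at most
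$$1+2D\delta_{n_i}/\delta_{n_{i+1}}\le1+4D\,t_{i+1}/t_i .$$
The sum of $|h[k]|$ over the same times is at most $Dm\delta_{n_i}t_{i+1}\le Dm\,t_{i+1}/t_i$.

By Lemma 1(i), $t_{i+1}/t_i\le n_i^{r-1}$ for large $i$, with $r=r(D)$. The remaining initial segment depends only on $\nu$ and $D$, and $|h|\le M\le Dm$ there. Since $t_i\le k$ implies $n_i=\mathcal O(\ln2k)$, summing over $i$ proves (11).

Now let $\varphi=0$. The indices with $b_{n+1}=D$ have positive density, each yields an event at $q_n$ by Lemma 3(i), and $\ln q_n=\mathcal O(n)$. This gives the lower bound. If $\rho>2$, then $A<1$, and the logarithmic upper bound follows from
$$MA^{N[k]-1}\ge|h[k]|\ge\tfrac m2\min_{1\le j\le k}\|j\nu\|\ge \frac{m}{2k^{2}}\inf_{j\ge1}j^2\|j\nu\|.\qquad∎$$

### C. Escape for Almost Every Phase

*Proof of Theorem 2(a).* Put $f=1/(2D)$. We claim that $\tau<q_{n+1}$ whenever $n$ is a $\beta$-barrier with
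$$\beta>8D+\frac{64D^2|I|}{m|c|},\qquad f\le\|q_n\varphi\|\le2f.\tag{15}$$
Write $q=q_n$ and $T=\lfloor f/(2\delta_n)\rfloor$. By (2), $T<q_{n+1}$ and $T-q>q(f\beta/2-2)>0$. Suppose that $\tau>T$.

For real $t\in[0,T]$, the number $q\varphi+(-1)^n\delta_nt$ lies at a distance between $f/2$ and $5f/2$ from the integer $u$ nearest to $q\varphi$. So $z$ has no zero on $[0,T]$. Moreover, $\|x_k\|\ge\|qx_k\|/q\ge f/(2q)$ for $1\le k\le T$. By (8),
$$|h[k]|\ge\frac{mf}{4q}\qquad(1\le k\le T).$$

Choose $j\in[1,q]$ such that $q$ divides $jp_n+u$. Then $\|x_j\|\le5f/(2q)$, and Lemma 2 applies on $[j,T]$ with $\eta=2f/q$. All events in $[j,T]$ transmit values of the same sign, so $h$ changes sign at most once there.

The path of $\hat\theta$ on $[q,T]$ thus consists of at most two monotone pieces in $I$, and its length is at most $2|I|$. On the other hand, its length is at least
$$|c|(T-q)\frac{mf}{4q}>\frac{|c|mf}4\Big(\frac{f\beta}2-2\Big)>2|I|,$$
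by (15). This contradiction proves the claim.

By Lemma 1(ii), for each large $i$ we can fix a $(2^i/i^2)$-barrier $n(i)\in[2^i,2^{i+1})$, depending only on $\nu$. For almost every $\varphi$, the sequence $q_{n(i)}\varphi$ is equidistributed. The indices $i$ satisfying the second condition in (15) then have density $2f$, so the ratio of consecutive ones tends to one. The first condition holds for all large $i$, and hence $\tau<\infty$.

As $c\to0$, both conditions hold for some $i\le(1+o(1))\log_2(1/|c|)$. Since $\ln q_{n(i)+1}=\mathcal O(2^i)$, the upper bound in (12) follows. For the lower bound, apply (11) with $k=\tau-1$: the path length must exceed the distance from $\hat\theta[1]$ to the boundary of $I$. ∎

### D. Motion Between Two Barriers

For $\varphi=0$, condition (15) never holds. We instead compute the motion along two particular words.

**Lemma 4.** *Let $\rho>1$, $\varphi=0$ and $|c|\le\bar c$, and let $Q$ be $L$-Lipschitz on $I+[-a,a]$. Let $n<n'$ be $\beta$-barriers such that $(b_{n+2},\dots,b_{n'})$ is $(2)$ or $(1,1)$, and suppose $q_{n'}<\tau$. Put*
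$$\kappa=(-1)^nc,\qquad \theta_0=\hat\theta[q_n],\quad\theta_1=\hat\theta[q_{n+1}],\quad\theta_2=\hat\theta[q_{n'}],\qquad Q_j=Q(\theta_j).$$
*If $\beta$ is sufficiently large, there is $v\ge-Q_1/2$ such that*
$$\theta_1=\theta_0+\kappa\big(Q_0+\mathcal O(1/\beta)\big),\qquad \theta_2=\theta_1+\kappa\big(v+\mathcal O(1/\beta)\big).\tag{16}$$
*If also $|c|$ is sufficiently small, the only events in $[q_n,q_{n'})$ are $q_n$ and possibly $q_n+q_{n+1}$. The condition for the latter event has the form*
$$Q_1<2AQ_0+\mathcal O(1/\beta).\tag{17}$$
*One may take $v=-Q_1/2$ if it occurs, and $v=Q_0$ otherwise. All constants depend only on $\rho,m,M,L,a,\bar c$.*

*Proof.* Write $q=q_n$, $R=q_{n+1}$ and $\delta=\delta_n$, and take $\beta>2D+4$. Both words give
$$(p_{n'},q_{n'})=2(p_{n+1},R)+(p_n,q).$$
Hence $|\delta-2\delta_{n+1}|=\delta_{n'}<\delta/\beta$. Together with (1) and (2), this yields
$$\delta\le q\delta<1/\beta,\qquad R\delta=1+\mathcal O(1/\beta),\qquad\delta_{n+1}/\delta=\tfrac12+\mathcal O(1/\beta).\tag{18}$$
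Normalize by $\bar w=(-1)^nw/\delta$ and $\bar h=(-1)^nh/\delta$, so that each step moves $\hat\theta$ by $\kappa\delta\bar h$. By Lemma 3, $q$ is an event, and $|\bar h|\le Dm$ from then on.

*Possible events.* Let $k\in[q,2R+q)$ be an event, and let $p$ be the integer nearest to $k\nu$. Write $(p,k)=i(p_n,q)+j(p_{n+1},R)$ with $i,j\in\mathbb Z$. Then $k\nu-p=(-1)^n\zeta$, where $\zeta=i\delta-j\delta_{n+1}$, and $|\zeta|<D\delta$ by Lemma 3. By (1), $j=k\delta-q\zeta$, which lies in $(-1,3)$. So all events lie in the three successive windows
$$k=iq+jR,\qquad j\in\{0,1,2\},\quad|i|\le D+2,$$
with $i\ge1$ if $j=0$, and $i\le0$ if $j=2$.

In window $j$, (18) gives $\hat\theta[k]=\theta_j+\mathcal O(|c|/\beta)$. Since $p_n$ is even and $p_{n+1}$ is odd, $s[k]=(-1)^{n+j}\sin(\pi\zeta)=\mathcal O(1/\beta)$. Consequently, at all these candidate times,
$$\bar w[iq+jR]=(-1)^j\big(i-\tfrac j2\big)Q_j+\mathcal O(1/\beta).\tag{19}$$

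*First window.* The event at $q$ sets $\bar h=Q_0+\mathcal O(1/\beta)$. The later samples in this window are positive and larger, so they cause no event.

*Middle window.* The samples with $i\le0$ are positive, so $\bar h>0$ until time $R+q$. The sample at that time is $-Q_1/2+\mathcal O(1/\beta)$, and the later ones are negative and larger in modulus. If $R+q$ is an event, their ratios to the held value exceed $1$. If it is not, their ratios are below $-A$. In neither case do they cause an event.

Thus $\bar h$ leaves the middle window either positive or equal to $-Q_1/2+\mathcal O(1/\beta)$. Each gap between windows lasts $(1+\mathcal O(1/\beta))/\delta$ steps, and the windows contribute $\mathcal O(|c|/\beta)$ to the motion. This proves (16).

*Small gain.* Now $Q_1,Q_2=Q_0+\mathcal O(|c|)$. In the middle window, the samples with $i\le0$ have ratio at least $\frac12-\mathcal O(|c|+1/\beta)>B$ to the held value, so they cause no event. At $R+q$, condition (9) becomes (17). The samples of the last window are negative and larger in modulus than $\bar w[R+q]$, so the preceding argument excludes them as well. ∎

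*Proof of Theorem 2(b).* Put $\lambda=\min\{M/m,\,1+|c|L\}<2$. In Lemma 4, $Q_1\le\lambda Q_0+\mathcal O(1/\beta)$. For a sufficiently large integer $\beta$, (16) gives
$$\frac{\theta_2-\theta_0}{\kappa}\ge Q_0-\frac{Q_1}2-\mathcal O(1/\beta)\ge\frac{m(2-\lambda)}4 .\tag{20}$$

By Lemma 1(iii), for each $J$ some index $n$ with $p_n$ even is followed by $J$ copies of $(\beta,2)$ and then by $\beta$. The indices $n,n+2,\dots,n+2J$ are all $\beta$-barriers, and they give the same $\kappa$. If $\tau=\infty$, then (20) gives $|I|\ge J|c|m(2-\lambda)/4$ for every $J$, which is impossible. ∎

### E. Practical Convergence at Exceptional Frequencies

*Proof of Theorem 3.* Put $n_i=n_*+3(i-1)$. By (13), $n_i$ is an $i^3$-barrier, and consecutive indices $n_i$ are joined by the word $(1,1)$. Call $[q_{n_i},q_{n_{i+1}})$ block $i$. The sign of $\kappa$ now alternates from block to block.

Fix $i_0$, independent of $c$, so that $\beta=i_0^3$ is large enough for Lemma 4. Before block $i_0$, the estimate moves by $\mathcal O(|c|)$. Within each later block it moves by at most $3Dm|c|$ up to the exit time, by Lemma 3 and (2). So a block that starts farther than this from the boundary of $I$ ends before $\tau$, and Lemma 4 applies to it.

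*(a)* For small $|c|$ and large $i_0$, condition (17) holds if $\rho<3$ and fails if $\rho>3$. By (16), block $i$ acts as
$$\theta\mapsto\begin{cases}\theta+\frac\kappa2Q(\theta)-\frac{\kappa^2}2Q(\theta)Q'(\theta),&\rho<3,\\[2pt] \theta+2\kappa Q(\theta),&\rho>3,\end{cases}$$
up to an error $\mathcal O(|c|^3+|c|i^{-3})$. Composing two blocks with opposite $\kappa$ cancels the first-order terms. With an error of the same order, the composition is
$$\theta\mapsto\theta-\gamma c^2Q(\theta)Q'(\theta),$$
where $\gamma=5/4$ for $\rho<3$ and $\gamma=4$ for $\rho>3$.

Let $\xi_j$ be the value of $\tilde\theta$ at the start of block $i_0+2j$. Since $Q^*\le Q\le M$ and $Q'(\theta)=H^*(\theta-\theta^*)$, for small $|c|$ we have
$$|\xi_{j+1}|\le(1-c^2H^*Q^*)|\xi_j|+\mathcal O\big(|c|^3+|c|(j+1)^{-3}\big).$$
Therefore
$$|\xi_j|\le e^{-c^2H^*Q^*j}|\tilde\theta[1]|+\mathcal O(|c|),$$
uniformly in $j$. By induction, every block starts at least a fixed distance from the boundary of $I$, and $\tau=\infty$. During pair $j$, Lemma 4 gives $N[k]\le4j+\mathcal O(1)$, which proves (14).

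*(b)* The first $\lceil|c|^{-2/3}\rceil$ blocks move the estimate by $\mathcal O(|c|^{1/3})$ in total. Afterwards we may take $1/\beta\le c^2$. Since $2A=1$, substituting (16) into (17) gives the event condition
$$\kappa Q_0H^*(\theta_0-\theta^*)+\mathcal O(c^2)<0.$$
Suppose that $|\theta_0-\theta^*|\ge C_1|c|$, with $C_1$ a large constant. As $H^*<0$, the event occurs exactly when $\kappa$ points away from $\theta^*$. A block directed toward $\theta^*$ therefore moves the estimate by $2|c|Q_0+\mathcal O(c^2)$. A block directed away moves it by only $|c|Q_0/2+\mathcal O(c^2)$.

Each pair contains one block of each kind. Hence, for a large constant $C_2$, a pair starting with $|\tilde\theta|\ge C_2|c|$ reduces $|\tilde\theta|$ by $\frac32|c|Q_0+\mathcal O(c^2)\ge m|c|$. Every pair moves the estimate by $\mathcal O(|c|)$. Induction gives $\tau=\infty$ and the stated bound.

In both cases, each block from $i_0$ on contains one or two events, and $q_{n_{i+1}}\ge2i^3q_{n_i}$. Thus $N[k]\to\infty$ and $N[k]=o(\ln k)$. ∎

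## V. Numerical Examples

Take $\omega=7$, $\epsilon=0.18$, $\sigma=0.7$ and $\alpha=0.74$, as in [1], with $\varphi=0$. Then $A\approx7.66$, $B\approx0.469$ and
$$\nu=1.26/\pi=[0;2,2,36,\dots].$$
To isolate the trigger, we keep the output at a nonzero constant, so this is not a reproduction of the closed-loop run in [1]. Direct evaluation of (9) gives all events up to $k=1000$:

| $k_l$ | 1 | 3 | 5 | 187 | 374 | 561 | 748 | 935 |
|---|---|---|---|---|---|---|---|---|
| $s[k_l]$ | 0.952 | −0.596 | 0.0168 | −0.00055 | 0.00110 | −0.00165 | 0.00220 | −0.00275 |

There are 8 events, whereas every $\rho\le1$ gives at least 402. The long silence starts at the denominator of the convergent $2/5$, whose numerator is even. It ends at the denominator of the next convergent, $75/187$. The constant $D$ is too conservative to certify this instance, but the mechanism is that of Lemma 2: the small samples keep the sign of $z$ until $k=187$.

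For the closed loop, take (4) with $Q^*,H^*>0$, together with $\varphi=0$ and the same threshold. By Theorem 3(a), the frequency
$$\nu=[0;1,1,1,8,1,1,27,1,1,\dots]\approx0.6546$$
gives practical convergence for small $K$ of either sign. Now replace the separating words $(1,1)$ by $(2)$ from some point on, which changes $\nu$ by as little as we wish. By (20), the estimate then leaves any given compact interval once $|c|L<1$.

## VI. Conclusions

For outputs bounded away from zero, the relative threshold $\rho=1$ separates two regimes of discrete-time event-triggered extremum seeking. At or below it, every sign change of the dither costs an update. Above it, the update count is at most polylogarithmic for almost every frequency, but the optimizer is lost for almost every frequency and phase. With zero phase and small gain, practical convergence on the quadratic maps of Theorem 3 survives on a dense null set of frequencies.

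The best exponent in (11) and the limiting distribution of the exit time remain open. Further work could also treat outputs that cross zero, such as those produced by a washout filter, and the multivariable loop of [6].
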